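# A SHORT PROOF OF THE LIMIT LAW FOR THE CROSS-VALIDATION BANDWIDTH IN DENSITY AND HAZARD RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil (1993) gave the joint limit law of the least squares cross-validation bandwidth and the minimizer of integrated square error, for kernel estimators of a twice differentiable density or hazard rate from complete or right-censored samples. We derive this law, and the chi-squared limit of the excess error, from estimates at a single bandwidth and one application of dominated convergence. Bandwidths range over a fixed, sufficiently short interval $(0,\bar h]$, and their consistency is not assumed. For a censored density, the interval of estimation must end before the support of the observations does. The published variances are recovered for the uncensored density. In the other three cases one constant in general needs correction, and we give its value.

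*Key words and phrases.* Bandwidth, cross-validation, hazard rate, censored data, integrated square error.

## 1. Introduction

Hall and Marron (1987) showed that the cross-validation bandwidth of a kernel density estimator has an asymptotically normal relative error of order $n^{-1/10}$. Patil (1993) extended their argument to densities and hazard rates, with or without censoring. Later results of this kind include those of Mammen, Martínez Miranda, Nielsen and Sperlich (2011), which admit kernels with corners. Gámiz, Mammen, Martínez Miranda and Nielsen (2016) and Gámiz, Martínez Miranda and Nielsen (2019) treat local linear hazard estimators in a counting process model.

The main cost in the Hall–Marron–Patil argument is uniformity in the bandwidth. It starts from consistency, bounds moments of every order of the increments of a random derivative, and passes to a grid. It then obtains a preliminary rate and refines it. The excess error requires a further round of estimates for a second derivative. High moments and chaining also underlie the recent regression analogue of Benhenni, Girard and Louhichi (2021).

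We replace all of these steps by one inequality. If $R$ is absolutely continuous, $R(0)=0$, and $\Phi\ge0$ increases as one moves away from $0$, then

$$
\sup_u\frac{|R(u)|}{1+\Phi(u)}\le\int\frac{|R'(v)|}{1+\Phi(v)}\,dv. \tag{1.1}
$$

Indeed, $R(u)=\int_0^uR'$, and $\Phi(v)\le\Phi(u)$ for $v$ between $0$ and $u$. We take $\Phi$ to be the rescaled deterministic part of the criterion, and $R$ the error in linearizing its random part. The expectation of the right side involves only a first moment at one bandwidth at a time, and it tends to zero by dominated convergence. This single expansion gives consistency, the rate and both limit theorems.

The ingredients are classical. Inequality (1.1) is a weighted form of the elementary Sobolev bound. Quadratic approximation with a remainder that is small relative to the drift is standard in M-estimation [see Pollard (1985)]. The split into linear, quadratic and diagonal terms follows Hall and Marron (1987), and the martingale argument for normality follows Hall (1984). Our contribution is the use of (1.1) to remove the uniform estimates, together with a short treatment of the estimated weights. No lemma from the bandwidth literature is used.

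Patil's theorems cannot be proved exactly as printed. Estimating the weights contributes to the limiting variances, and this contribution is omitted there. We prove both theorems in all four cases with the correct constant. Remark 3.1 compares the hypotheses, and Remark 3.2 gives a counterexample to the printed constant.

Section 2 fixes the notation. Section 3 states and proves the theorems, using lemmas that are proved in Section 4.

## 2. Notation and estimator

Let the lifetimes $X_i^0\ge0$ be i.i.d. with distribution function $F^0$ and density $f^0$. Let the censoring times $U_i\ge0$ be i.i.d., independent of the lifetimes, with continuous distribution function $H$. Complete samples correspond to $H\equiv0$. We observe $Z_i=(X_i,\Delta_i)$, $1\le i\le n$, where $X_i=\min(X_i^0,U_i)$ and $\Delta_i=I[X_i^0\le U_i]$.

Write $F$ for the distribution function of $X_i$, put $F_n(x)=(n+1)^{-1}\sum_iI[X_i\le x]$, and let $F_n^0$ be the Kaplan–Meier estimator. With $K_h(x)=h^{-1}K(x/h)$, the target and its estimator are

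$$
\eta=\frac{(1-H)f^0}{Q},\qquad
\eta_n(x)=\frac1n\sum_{i=1}^n\frac{K_h(x-X_i)\Delta_i}{Q_n(X_i)}.
$$

Here $0\le Q\le1$ is nonincreasing and $Q_n$ estimates $Q$. The four cases are the following.

| Target | $Q$ | $Q_n$ |
|---|---|---|
| Density, complete sample | $1$ | $1$ |
| Hazard rate, complete or censored sample | $1-F$ | $1-F_n$ |
| Density, censored sample | $1-H$ | $(1-F_n)/(1-F_n^0)$ |

Fix $\varepsilon>0$, and let $T=\sup\{x:Q(x)>\varepsilon\}\le\infty$ and $w=I_{[0,T]}$. The three criteria are

$$
\Gamma(h)=\int(\eta_n-\eta)^2w,\qquad M(h)=E\Gamma(h),
$$

$$
CV(h)=\int\eta_n^2w-\frac2n\sum_{i=1}^n\frac{\eta_{ni}(X_i)}{Q_n(X_i)}w(X_i)\Delta_i,
$$

where $\eta_{ni}$ omits the $i$th summand of $\eta_n$ and has divisor $n-1$. Let $\hat h_0$, $h_0$ and $\hat h_c$ be any measurable minimizers of $\Gamma$, $M$ and $CV$, respectively, over $(0,\bar h]$. The proof shows that they exist with probability tending to one.

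## 3. Main results

We assume the following for some $d>0$. Put $S=[-d,T+d]$, and let $\|\cdot\|_\infty$ be the supremum norm on $S$.

**A.1.** $K$ is symmetric, Lipschitz and compactly supported, with $\int K=1$ and $\int t^2K(t)\,dt=2k\ne0$.

**A.2.** On $S$, $Q$ is bounded away from zero, $\eta$ is bounded and twice differentiable, and $\eta''$ is bounded and integrable. Also $\int(\eta'')^2w>0$.

**A.3.** The relative error $r_n=Q/Q_n-1$ has these properties on $S$.

(a) $E\|r_n\|_\infty^4=O(n^{-2})$.

(b) $n^{1/2}r_n$ is asymptotically tight. That is, for each $t>0$ there is a finite set $\mathcal F$ of bounded Borel functions with
$$\limsup_n\Pr\Big(\min_{f\in\mathcal F}\|n^{1/2}r_n-f\|_\infty>t\Big)\le t.$$

(c) $\|r_n-n^{-1}\sum_i\rho(Z_i,\cdot)\|_\infty=o_p(n^{-1/2})$ for a bounded measurable $\rho$ with $E\rho(Z_1,x)=0$.

Lemma 4.5 verifies A.3 in all four cases, provided that $F(T)<1$ for the censored density. The constants in the theorems are defined after the statements.

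**THEOREM 3.1.** *Under A.1–A.3, for every sufficiently small fixed $\bar h>0$,*

$$
n^{1/10}\begin{bmatrix}(\hat h_0-h_0)/\hat h_0\\ (\hat h_c-\hat h_0)/\hat h_0\end{bmatrix}
\to_L N\left(0,\ (C_0C_1)^{-2}\begin{bmatrix}\sigma_0^2&\sigma_{0c}\\ \sigma_{0c}&\sigma_c^2\end{bmatrix}\right).
$$

**THEOREM 3.2.** *Under the same conditions,*

$$
n^{1/5}\,\frac{\Gamma(h_0)-\Gamma(\hat h_0)}{\Gamma(\hat h_0)}\to_L\frac{\sigma_0^2\chi_1^2}{2C_1C_2},\qquad
n^{1/5}\,\frac{\Gamma(\hat h_c)-\Gamma(\hat h_0)}{\Gamma(\hat h_0)}\to_L\frac{\sigma_c^2\chi_1^2}{2C_1C_2}.
$$

Put $g=\eta/Q$, $\varphi=w\eta''$ and $J(t)=K(t)+tK'(t)$. The function $J$ is even, bounded and compactly supported, and $\int J=0$. Let

$$
a=\int K^2\int gw,\qquad b=k^2\int\varphi^2,\qquad\theta=\int g^2w,
$$

$$
C_0=(a/4b)^{1/5},\qquad C_1=20bC_0^2,\qquad C_2=5bC_0^4.
$$

With the bounded weights $\xi_i=\Delta_iI_S(X_i)/Q(X_i)$, define

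$$
\psi(Z_i)=\xi_i\varphi(X_i)-\int\varphi\eta+\int\varphi(x)\rho(Z_i,x)\eta(x)\,dx,\qquad V=E\psi(Z_1)^2. \tag{3.1}
$$

Finally, let $\Sigma(P_1,P_2)=(2/C_0)^3\theta\int P_1P_2+(4kC_0)^2V$, and set

$$
\sigma_0^2=\Sigma(K*J,K*J),\qquad\sigma_c^2=\Sigma(J,J),\qquad\sigma_{0c}=-\Sigma(K*J,J).
$$

**REMARK 3.1 (Hypotheses).**

(i) A.1 is weaker than Patil's B.1, and his B.3 is not needed. In the four cases $Q$ is continuous, so A.2 follows from his B.2 and the condition $b>0$ implicit in $C_0$. As in his bias expansion, differentiability includes the origin.

(ii) Patil does not specify a range of bandwidths. His proof starts from $h_0\sim C_0n^{-1/5}$ and the ratio consistency of $\hat h_0$ and $\hat h_c$. Minimizers over $(0,\infty)$ with these properties lie in $(0,\bar h]$ with probability tending to one, so our theorems apply to them.

(iii) For the censored density, $F(T)<1$ keeps $[0,T]$ within the range where $Q_n$ is defined. The denominator of $Q_n$ vanishes from the largest observation onwards when that observation is uncensored.

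(iv) A.3 replaces Patil's assumption of a rate of convergence for $Q_n$. By (3.1), a rate alone does not determine the limit.

**REMARK 3.2 (The variance).** Patil writes $L=K-J$, and $\int J^2=\int L^2$. His constants are therefore exactly those above, with $V$ replaced by

$$
V_0=\int\varphi^2g-\Big(\int\varphi\eta\Big)^2.
$$

We have $V=V_0$ whenever $\rho=0$, in particular for the uncensored density. For the other cases Lemma 4.5 gives

$$
V=\begin{cases}
\displaystyle\int\varphi^2g&\text{for a hazard rate},\\[2ex]
\displaystyle V_0-\int_0^T\Big(\int_x^T\varphi f^0\Big)^2\frac{dH(x)}{(1-F(x))(1-H(x))}&\text{for a censored density}.
\end{cases} \tag{3.2}
$$

For an example, take complete data with hazard rate $x^3$ on $[0,1]$, continued smoothly to be eventually a positive constant. Let $\varepsilon=e^{-1/4}$, so that $T=1$. Patil's hypotheses hold, but $V-V_0=(6/5)^2$.

The discrepancy arises in the proof of his Lemma 4.3. The cross term involving the error in $Q_n$ is there assigned order $n^{-19/20}$. Its order is in general $n^{-1/2}h^2\asymp n^{-9/10}$, the same as that of the leading terms. In agreement with (3.2), no square is subtracted in the corresponding variance for local linear hazard estimators in Theorem 1 of Gámiz, Martínez Miranda and Nielsen (2019).

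**PROOF OF THEOREM 3.1.** The letters $c$ and $C$ denote positive constants independent of $n$ and $h$, and $n$ is taken large. A dot denotes $h\,d/dh$, so that $\dot K_h=-J_h$. The criteria are locally Lipschitz in $h$, and derivative formulas are needed only for almost every $h$.

Let $[-\kappa,\kappa]$ contain the support of $K$, and take $\bar h\le d/\kappa$. Only observations in $S$ then enter the criteria, so we set $\eta$, $g$ and $r_n$ equal to zero off $S$. We have $E\xi_1f(X_1)=\int f\eta$ and $E\xi_1^2f(X_1)=\int fg$. In particular, $\eta$ and $g$ are integrable as well as bounded.

*Step 1: Decomposition.* Let $\Lambda(dx)=\eta(x)\,dx$, and let $\mu_i$ be the point mass of size $\xi_i$ at $X_i$. Put

$$
\nu_i=(1+r_n)\mu_i-\Lambda,\qquad\nu=\frac1n\sum_i\nu_i,\qquad
\mathcal U(A)=\frac1{n(n-1)}\sum_{i\ne j}\iint A\,d\nu_i\,d\nu_j,
$$

and write $\nu(f)=\int f\,d\nu$. A bar on $\nu_i$, $\nu$ or $\mathcal U$ means that $r_n$ is replaced by zero. The $\bar\nu_i$ are i.i.d. and centered. Define

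$$
\beta_h=w\,(K_h*\eta-\eta),\qquad m(h)=\frac a{nh}+\|\beta_h\|_2^2,
$$

$$
A_h(x,y)=\int K_h(t-x)K_h(t-y)w(t)\,dt,\qquad B_h(x,y)=w(x)K_h(x-y),
$$

$$
D(h)=\frac1{n^2}\sum_i\iint A_h\,d\nu_i\,d\nu_i,\qquad
a_n=\frac{\|K\|_2^2}n\sum_iw(X_i)(1+r_n(X_i))^2\xi_i^2.
$$

On $[0,T]$ we have $\eta_n-\eta=\beta_h+K_h*\nu$. Expanding the square gives

$$
\begin{aligned}
\Gamma(h)&=m(h)+\frac{a_n-a}{nh}+N(h),\\
N(h)&=2\nu(K_h*\beta_h)+\frac{n-1}n\,\mathcal U(A_h)+\Big\{D(h)-\frac{a_n}{nh}\Big\}.
\end{aligned} \tag{3.3}
$$

The term subtracted in $CV$ is twice the average over $i\ne j$ of $\iint B_h\,d(\nu_i+\Lambda)\,d(\nu_j+\Lambda)$. Hence, up to a term free of $h$,

$$
CV(h)=\Gamma(h)+\delta(h),\qquad\delta(h)=-2\nu(\beta_h)-2\,\mathcal U(B_h). \tag{3.4}
$$

*Step 2: The deterministic part.* The function $\beta_h$ and its first $h$-derivative vanish at $h=0$. Its second derivative is $w\int t^2K(t)\eta''(\cdot+ht)\,dt$. This is continuous in $h$ as an element of $L^2$, by continuity of translation, and equals $2k\varphi$ at $h=0$. Thus, as $h\to0$,

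$$
h^{-2}(\beta_h,\dot\beta_h,\ddot\beta_h)\to(k\varphi,2k\varphi,4k\varphi)\quad\text{in }L^2. \tag{3.5}
$$

It follows that $\|\beta_h\|_2^2$ and its first two dot derivatives are asymptotic to $bh^4$, $4bh^4$ and $16bh^4$. Fix $\bar h$ so small that

$$
m(h)\asymp\ddot m(h)\asymp(nh)^{-1}+h^4\qquad(0<h\le\bar h).
$$

Then $m$ is strictly convex in $\log h$. Since $n^{4/5}\dot m(tn^{-1/5})\to4bt^4-a/t$, its minimizer satisfies $h_*\sim C_0n^{-1/5}$.

For all $u$ such that $h(u)\le\bar h$, put

$$
h(u)=h_*\exp(un^{-1/10}),\qquad\Phi_n(u)=n\{m(h(u))-m(h_*)\}.
$$

We have $\Phi_n(0)=\Phi_n'(0)=0$ and $\Phi_n''(u)=n^{4/5}\ddot m(h(u))$. Therefore

$$
\Phi_n(u)\to\tfrac12\gamma u^2\quad\text{locally uniformly},\qquad\gamma=20bC_0^4=C_0^2C_1. \tag{3.6}
$$

On the whole range, $\Phi_n''(u)\asymp e^{-s}+e^{4s}$ with $s=un^{-1/10}$. So $\Phi_n''(v)\ge c\,\Phi_n''(u)^{1/2}$ for $v$ between $u/2$ and $u$, and Taylor's formula gives $\Phi_n(u)\ge cu^2\Phi_n''(u)^{1/2}$. Also $\Phi_n''\ge c$ everywhere and $\Phi_n''\le C$ on $[-1,1]$. Hence

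$$
\Phi_n(u)\ge cu^2,\qquad\frac{\Phi_n''(u)^{1/2}}{1+\Phi_n(u)}\le\frac C{1+u^2}. \tag{3.7}
$$

*Step 3: One expansion for all bandwidths.* For an even, bounded, compactly supported function $P$, put

$$
P^*(x,y)=w(x)w(y)P_{h_*}(x-y),\qquad
W(P)=4kC_0^2n^{1/2}\nu(\varphi)-2n^{9/10}\bar{\mathcal U}(P^*).
$$

Let $W_\Gamma=W(K*J)$, $W_{CV}=W(K*J)-W(J)$ and $W_M=EW_\Gamma$. By Lemma 4.4 these are bounded in $L^1$, and $W_M\to0$. We claim that for each $G\in\{\Gamma,CV,M\}$,

$$
\zeta_G:=\sup_u\frac{\big|n\{G(h(u))-G(h_*)\}-\Phi_n(u)-uW_G\big|}{1+\Phi_n(u)}\to0\quad\text{in }L^1. \tag{3.8}
$$

Take $R_n(u)=n\{N(h(u))-N(h_*)\}-uW_\Gamma$, so that $R_n'(u)=n^{9/10}\dot N(h(u))-W_\Gamma$. Lemma 4.3 gives $E|R_n'(u)|\le C\Phi_n''(u)^{1/2}$ for all $u$, and $E|R_n'(u)|\to0$ for fixed $u$. By (1.1), (3.7) and dominated convergence,

$$
E\sup_u\frac{|R_n(u)|}{1+\Phi_n(u)}\le\int\frac{E|R_n'(u)|}{1+\Phi_n(u)}\,du\to0.
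$$

Since $a/h(u)\le nm(h(u))\le Cn^{1/5}+\Phi_n(u)$, the term $(a_n-a)/(nh)$ in (3.3) contributes at most $Cn^{1/5}|a_n-a|$ to $\zeta_\Gamma$. This tends to zero in $L^1$ by Lemma 4.3, which proves (3.8) for $\Gamma$. The same argument with $N+\delta$ in place of $N$ proves it for $CV$. Finally, $\zeta_M\le E\zeta_\Gamma$.

*Step 4: The minimizers.* On the event $\zeta_G\le\frac12$,

$$
n\{G(h(u))-G(h_*)\}\ge cu^2-|uW_G|-\tfrac12.
$$

The left side is continuous and vanishes at zero. So a minimizer $u_G$ exists on this event, and $u_G=O_p(1)$. By (3.6) and (3.8), uniformly on bounded sets,

$$
n\{G(h(u))-G(h_*)\}=\frac\gamma2\Big(u+\frac{W_G}\gamma\Big)^2-\frac{W_G^2}{2\gamma}+o_p(1). \tag{3.9}
$$

Comparing the values at $u_G$ and $-W_G/\gamma$ gives $u_G=-W_G/\gamma+o_p(1)$. The vector in the theorem therefore equals

$$
\begin{bmatrix}u_\Gamma-u_M\\ u_{CV}-u_\Gamma\end{bmatrix}+o_p(1)
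=\frac1\gamma\begin{bmatrix}-W(K*J)\\ W(J)\end{bmatrix}+o_p(1).
$$

Lemma 4.4 and the identity $C_0^2/\gamma^2=(C_0C_1)^{-2}$ complete the proof. □

**PROOF OF THEOREM 3.2.** For $G=M$ or $CV$, (3.9) applied to $\Gamma$ gives

$$
n\{\Gamma(h(u_G))-\Gamma(\hat h_0)\}=\tfrac12\gamma(u_G-u_\Gamma)^2+o_p(1).
$$

The limit laws are $\sigma_0^2\chi_1^2/(2C_1)$ and $\sigma_c^2\chi_1^2/(2C_1)$, respectively. By (3.9), (3.3) and Lemma 4.3,

$$
\Gamma(\hat h_0)=\Gamma(h_*)+O_p(n^{-1})=m(h_*)+O_p(n^{-9/10})=\{C_2+o_p(1)\}n^{-4/5}.
$$

Dividing gives the result. □

## 4. Lemmas

Lemmas 4.1–4.4 assume A.1–A.3, and every bandwidth in them is nonrandom. Put

$$
\tau=n^{-1}h^{-1/2},\qquad\|f\|_g^2=\int f^2g,\qquad\|A\|_g^2=\iint A(x,y)^2g(x)g(y)\,dx\,dy.
$$

Call a kernel $A$, depending on $h$, *local* if $|A(x,y)|\le Ch^{-1}I[|x-y|\le Ch]$. A local kernel has $\|A\|_g\le Ch^{-1/2}$. The kernels $A_h$, $\dot A_h$ and $\dot B_h$ are local.

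**LEMMA 4.1.** *Let $\ell_n$ be random linear functionals on the bounded Borel functions, with $|\ell_n(f)|\le\Xi_n\|f\|_\infty$ and $E\Xi_n^2\le C$. If $E|\ell_n(f)|\to0$ for each fixed $f$, then $E|\ell_n(n^{1/2}r_n)|\to0$.*

**PROOF.** Take $\mathcal F$ from A.3(b) and adjoin the zero function. Then

$$
|\ell_n(n^{1/2}r_n)|\le\sum_{f\in\mathcal F}|\ell_n(f)|+\Xi_n\min_{f\in\mathcal F}\|n^{1/2}r_n-f\|_\infty.
$$

By A.3(a), the second moment of the minimum has upper limit at most $t^2+Ct^{1/2}$. Apply the Cauchy–Schwarz inequality, and let $n\to\infty$ and then $t\to0$. □

**LEMMA 4.2.** (i) *For all $f$ and $A$,*

$$
E|\bar\nu(f)|+E|\nu(f)|\le Cn^{-1/2}\|f\|_g,\qquad E|\bar{\mathcal U}(A)|\le Cn^{-1}\|A\|_g.
$$

(ii) *If $A$ is local, then $E|\mathcal U(A)|\le C\tau$ for $h\le\bar h$. Moreover, $E|\mathcal U(A)-\bar{\mathcal U}(A)|=o(\tau)$ as $n\to\infty$ and $h\to0$.*

**PROOF.** (i) The summands of $\bar\nu(f)$ are centered and independent, with variance at most $\|f\|_g^2$. Those of $\bar{\mathcal U}(A)$ are centered, have variance at most $\|A\|_g^2$, and are uncorrelated for distinct pairs $\{i,j\}$. For $\nu(f)$, apply Cauchy–Schwarz and A.3(a) to

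$$
|\nu(f)-\bar\nu(f)|\le\|r_n\|_\infty\,n^{-1}\sum_i\xi_i|f(X_i)|.
$$

(ii) We may symmetrize $A$. Put

$$
Y_i=\frac1{n-1}\sum_{j\ne i}\bar\nu_j(A(X_i,\cdot)),\qquad
\ell_n(f)=\frac{(nh)^{1/2}}n\sum_if(X_i)\xi_iY_i.
$$

Substituting $\nu_i=\bar\nu_i+r_n\mu_i$ gives

$$
\mathcal U(A)-\bar{\mathcal U}(A)=2\tau\,\ell_n(n^{1/2}r_n)
+\frac1{n(n-1)}\sum_{i\ne j}r_n(X_i)r_n(X_j)\xi_i\xi_jA(X_i,X_j). \tag{4.1}
$$

Given $Z_i$, the average of $\xi_j|A(X_i,X_j)|$ over $j\ne i$ has mean at most $C$ and variance at most $C/(nh)$. By Cauchy–Schwarz and A.3(a), the last term of (4.1) has $L^1$ norm at most

$$
Cn^{-1}\{1+(nh)^{-1/2}\}=C\tau(h^{1/2}+n^{-1/2}).
$$

The same conditioning gives $EY_i^2\le C/(nh)$. Hence $|\ell_n(f)|\le\Xi_n\|f\|_\infty$ with $E\Xi_n^2\le C$, and the first assertion follows.

For a fixed bounded $f$, let $A^f(x,y)=f(x)A(x,y)$ and $\tilde f(y)=\int A^f(x,y)\eta(x)\,dx$. The kernel $A^f$ is local and $\tilde f$ is bounded. Since $\mu_i=\bar\nu_i+\Lambda$,

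$$
\ell_n(f)=(nh)^{1/2}\{\bar{\mathcal U}(A^f)+\bar\nu(\tilde f)\}.
$$

Part (i) gives $E|\ell_n(f)|=O(n^{-1/2}+h^{1/2})$. Lemma 4.1 now yields the second assertion. □

**LEMMA 4.3.** *We have $E|a_n-a|\le Cn^{-1/2}$ and, for $0<h\le\bar h$,*

$$
E\{|N(h)|+|\dot N(h)|+|\dot\delta(h)|\}\le C\{m(h)/n\}^{1/2}. \tag{4.2}
$$

*If $h/h_*\to1$, then $n^{9/10}\dot N(h)-W(K*J)$ and $n^{9/10}\dot\delta(h)+W(J)$ tend to zero in $L^1$.*

**PROOF.** With $r_n$ replaced by zero, $a_n$ is an average of bounded i.i.d. variables with mean $a$. The first claim thus follows from A.3(a). We treat in turn the three kinds of term in (3.3) and (3.4), noting that $\tau+n^{-1/2}h^2\asymp\{m(h)/n\}^{1/2}$.

*Linear terms.* The functions $K_h*\beta_h$, $\dot\beta_h$ and

$$
(K_h*\beta_h)^{\textstyle\cdot}=K_h*\dot\beta_h-J_h*\beta_h
$$

have $L^2$ norm at most $Ch^2$. By (3.5), $\int K=1$ and $\int J=0$, the last two equal $2kh^2\varphi+o(h^2)$ in $L^2$. By Lemma 4.2(i), the linear terms satisfy (4.2). Those in $\dot N$ and $-\dot\delta$ both equal $4kh^2\nu(\varphi)$, up to $o(n^{-1/2}h^2)$ in $L^1$.

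*Quadratic terms.* These satisfy (4.2) by Lemma 4.2(ii), which also lets us replace $\mathcal U$ by $\bar{\mathcal U}$ when $h/h_*\to1$. Let $\mathcal E_h$ be the set of points within $2\kappa h$ of a finite endpoint of $[0,T]$. For $x\notin\mathcal E_h$,

$$
\dot A_h(x,y)=-2w(x)w(y)(K*J)_h(x-y),\qquad\dot B_h(x,y)=-w(x)w(y)J_h(x-y).
$$

A local kernel restricted to $x\in\mathcal E_h$ has norm $\|\cdot\|_g\le C$. Also $\|P_h-P_{h_*}\|_2=o(h^{-1/2})$ when $h/h_*\to1$, by continuity of dilation in $L^2$. Hence

$$
\|\dot A_h+2(K*J)^*\|_g+\|\dot B_h+J^*\|_g=o(h^{-1/2}).
$$

By Lemma 4.2(i), the quadratic terms of $\dot N$ and $-\dot\delta$ equal $-2\bar{\mathcal U}((K*J)^*)$ and $-2\bar{\mathcal U}(J^*)$, up to $o(\tau)$ in $L^1$.

*Diagonal term.* For local $A$,

$$
\iint A\,d\nu_i\,d\nu_i=(1+r_n(X_i))^2\xi_i^2A(X_i,X_i)+O(1+\|r_n\|_\infty).
$$

Off $\mathcal E_h$ we have $A_h(x,x)=-\dot A_h(x,x)=\|K\|_2^2w(x)/h$. With $p_n=n^{-1}\sum_i\xi_iI[X_i\in\mathcal E_h]$, it follows that

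$$
\Big|D-\frac{a_n}{nh}\Big|+\Big|\dot D+\frac{a_n}{nh}\Big|\le C(1+\|r_n\|_\infty^2)\Big(\frac1n+\frac{p_n}{nh}\Big).
$$

Both $Ep_n$ and $Ep_n^2$ are at most $Ch$. By Cauchy–Schwarz, the right side has expectation at most $C\tau(h^{1/2}+n^{-1})$. This is $O(\tau)$ throughout, and $o(\tau)$ when $h/h_*\to1$.

When $h/h_*\to1$, we have $\tau\asymp n^{-9/10}$ and $n^{2/5}h^2\to C_0^2$. Adding the three contributions proves the lemma. □

The next proof uses the martingale central limit theorem in the following form [Hall and Heyde (1980), Corollary 3.1]. Let $d_{nj}$, $j\le n$, be martingale differences with respect to $Z_1,Z_2,\dots$. If $\sum_jEd_{nj}^4\to0$ and the sum of their conditional variances tends in probability to a constant $\sigma^2$, then $\sum_jd_{nj}\to_LN(0,\sigma^2)$.

**LEMMA 4.4.** *Each $W(P)$ is bounded in $L^1$, and $EW(P)\to0$. Any pair $W(P_1),W(P_2)$ is asymptotically jointly normal, with mean zero and covariances $C_0^2\Sigma(P_i,P_j)$.*

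**PROOF.** Boundedness follows from Lemma 4.2(i). We have $\nu(\varphi)=\bar\nu(\varphi)+\Lambda(r_n\varphi)+\bar\nu(r_n\varphi)$. Lemma 4.1, applied to $f\mapsto\bar\nu(f\varphi)$, shows that the last term is $o_p(n^{-1/2})$. By A.3(c),

$$
n^{1/2}\nu(\varphi)=n^{-1/2}\sum_j\psi(Z_j)+o_p(1).
$$

The remainder is bounded in $L^2$ by A.3(a), so its mean tends to zero. Thus $EW(P)\to0$.

By the Cramér–Wold device, it remains to show that for every real $s$ and every $P$,

$$
sn^{-1/2}\sum_j\psi(Z_j)+n^{9/10}\bar{\mathcal U}(P^*)\to_LN\big(0,\ s^2V+2\theta\|P\|_2^2/C_0\big). \tag{4.3}
$$

Write $h=h_*$ and

$$
q(Z_i,Z_j)=n^{-1/10}\iint P^*\,d\bar\nu_i\,d\bar\nu_j=n^{-1/10}\{\xi_i\xi_jP^*(X_i,X_j)+O(1)\}.
$$

This kernel is symmetric and centered in each argument. Since $P^*$ is local and $n^{-1/5}\sim h/C_0$,

$$
\sup_zE|q(z,Z_1)|^p\le Ch^{1-p/2}\qquad(p=1,2,4). \tag{4.4}
$$

Moreover, by continuity of translation in $L^2$,

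$$
Eq(Z_1,Z_2)^2=C_0^{-1}\iint P(t)^2(wg)(x)(wg)(x+ht)\,dx\,dt+o(1)\to\theta\|P\|_2^2/C_0.
$$

Let $q_i=q(Z_i,\cdot)$. The left side of (4.3) is the sum of the martingale differences $f_j(Z_j)$, where

$$
f_j=sn^{-1/2}\psi+\frac2{n-1}\sum_{i<j}q_i.
$$

Conditioning on $Z_j$ and using (4.4) gives $Ef_j(Z_j)^4\le C(n^{-2}+n^{-3}h^{-1})$. So the sum of the fourth moments tends to zero.

With norm and inner product taken in $L^2$ of the law of $Z_1$, the $j$th conditional variance is

$$
\|f_j\|^2=\frac{s^2V}n+\frac{4s}{n^{1/2}(n-1)}\sum_{i<j}\langle\psi,q_i\rangle
+\frac4{(n-1)^2}\Big\{\sum_{i<j}\|q_i\|^2+2\sum_{i<l<j}\langle q_i,q_l\rangle\Big\}.
$$

Within each of the three sums the terms are uncorrelated, and the first and third sums are centered. By (4.4),

$$
|\langle\psi,q_i\rangle|\le Ch^{1/2},\qquad\|q_i\|\le C,\qquad
E\langle q_i,q_l\rangle^2\le CE\langle|q_i|,|q_l|\rangle\le Ch\quad(i\ne l).
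$$

Hence $\|f_j\|^2$ has standard deviation at most $Cn^{-1}(h^{1/2}+n^{-1/2})$. Summing over $j$ gives

$$
\sum_j\|f_j\|^2=s^2V+2Eq(Z_1,Z_2)^2+o_p(1),
$$

and (4.3) follows. □

The last lemma involves no smoothing. It uses the following standard facts, valid on $[0,T']$ when $F(T')<1$.

- The suprema of $n^{1/2}|F_n-F|$ and $n^{1/2}|F_n^0-F^0|$ exceed $t$ with probability at most $Ce^{-ct^2}$ [Dvoretzky, Kiefer and Wolfowitz (1956); Bitouzé, Laurent and Massart (1999)].
- The processes $n^{1/2}(F_n-F)$ and $n^{1/2}(F_n^0-F^0)$ converge weakly to processes with continuous paths [Donsker's theorem; Breslow and Crowley (1974)].
- Uniformly in $x$, $(F_n^0-F^0)/(1-F^0)=n^{-1}\sum_i\rho_0(Z_i,\cdot)+o_p(n^{-1/2})$ [Lo and Singh (1986)], where
$$
\rho_0(Z,x)=\frac{\Delta I[X\le x]}{1-F(X)}-\int_0^{X\wedge x}\frac{dF^0}{(1-F^0)(1-F)}.
$$

**LEMMA 4.5.** *In each of the four cases, with $F(T)<1$ for the censored density, A.3 holds for all sufficiently small $d$. Under A.2, $V=V_0$ for the uncensored density, and $V$ is given by (3.2) in the other cases.*

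**PROOF.** For the uncensored density, $r_n=0$. In the other cases choose $d$ with $F(T+d)<1$.

*Hazard rate.* Here $r_n=(F_n-F)/(1-F_n)$. The denominator is bounded away from zero on $S$, except on an event of exponentially small probability. On that event $|r_n|\le n+1$. So A.3 holds with

$$
\rho(Z,x)=\rho_1(Z,x):=1-\frac{I[X>x]}{1-F(x)}.
$$

Then $\psi(Z)=\xi\varphi(X)-\Theta(X)$, where $\Theta(x)=\int_0^x\varphi g$. Since

$$
E\Theta(X)^2=2\int\Theta\varphi\eta=2E\{\xi\varphi(X)\Theta(X)\},
$$

we obtain $V=\int\varphi^2g$.

*Censored density.* Here

$$
1+r_n=\frac{1-F}{1-F_n}\cdot\frac{1-F_n^0}{1-F^0}.
$$

The first factor was just treated, and the second is bounded on $S$. The quoted facts give A.3 with $\rho=\rho_1-\rho_0$. Direct integration shows that $\rho(Z,x)=\int_0^x(1-F)^{-1}d\mathcal M$, where

$$
\mathcal M(x)=(1-\Delta)I[X\le x]-\int_0^{X\wedge x}\frac{dH}{1-H}
$$

is the censoring martingale. With $\Psi(x)=\int_x^T\varphi f^0$, the last term of $\psi$ in (3.1) is $\int_0^T\Psi(1-F)^{-1}d\mathcal M$. Its variance is

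$$
v=\int_0^T\frac{\Psi^2\,dH}{(1-F)(1-H)}.
$$

Its covariance with $\xi\varphi(X)$ is $-v$, by Fubini's theorem and $\Delta(1-\Delta)=0$. Hence $V=V_0-v$. □
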